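# HOW MANY DESCENT STEPS ARE NEEDED IN K-CONVEX VECTOR OPTIMIZATION WITH VARIABLE DOMINATION STRUCTURE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a descent method for vector optimization, each iterate dominates its predecessor. Under a variable domination structure this relation need not be transitive, so intermediate iterates cannot simply be discarded. We determine how many steps are needed to reach an $\varepsilon$-stationary point of a smooth, $K$-convex problem that is bounded below and whose Bishop-Phelps cones lie in a common pointed cone. With unlimited computation, one step suffices. Suppose that the norm defining the cones has modulus of convexity of power type $p\in[2,\infty]$ and that the defining functional is $\theta$-Hölder continuous. For methods using polynomially many evaluations, the optimal number of steps, in the worst case over all dimensions, is then of order $\varepsilon^{-\gamma}$ with $\gamma=(1-1/p)/\theta-1/p$. The lower bound holds for randomized methods with up to $e^{cm}$ evaluations, where $m$ is the number of objectives. A deterministic method attains it.

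**Keywords.** Bishop-Phelps cone; Descent method; Lower complexity bound; Variable domination structure.

## 1. INTRODUCTION

In models from medical imaging and the behavioral sciences, the trade-offs that a decision maker accepts depend on the outcome at hand; see [2, 3]. When a decision already in force is revised, it is natural to require every change to be an improvement. With a fixed ordering cone, consecutive improvements add up to a single one. With a variable cone they need not, and the number of changes becomes a cost separate from the work of computing them.

We study the problem
$$K-\min F(x),\qquad x\in\mathbb R^n, \tag{VVOP}$$
where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. The domination structure consists of the Bishop-Phelps cones
$$K(y):=\{z\in\mathbb R^m:\ \|z\|\le l(y)^Tz\},$$
given by a norm $\|\cdot\|$ and a continuous map $l:\mathbb R^m\to\mathbb R^m$. Points are compared by the nondomination relation of Yu [4].

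**Definition 1.1.** A point $x'$ **dominates** $x$, written $x'\preceq x$, if $F(x)-F(x')\in K(F(x'))$. A **descent sequence with $N$ steps** is a sequence $x^0,\dots,x^N$ with $x^{k+1}\preceq x^k$ for all $k<N$.

Steepest descent for a fixed cone was developed in [5, 6], and its complexity was studied in [7]. Methods for variable structures that use the cone at the *old* point appear in [8, 9]. Bouza and Tammer [1] designed a steepest descent method for Definition 1.1, whose line search uses the cone at the *trial* point. They studied stationarity of its accumulation points when all cones lie in a common Daniell cone, and they proposed Newton-like and inexact variants as a route to greater efficiency. To our knowledge, no bounds on the number of steps have been published for this relation.

We ask how few steps *any* descent method can take, whatever its directions and subproblems. We consider smooth $K$-convex problems that are bounded below and have a common pointed cone. The norm has modulus of convexity of power type $p$, and $l$ is $\theta$-Hölder with constant $\Lambda\ge1$. Definition 2.2 gives the precise class. Put
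$$\gamma:=\frac{1-1/p}{\theta}-\frac1p\ \ge 0. \tag{1.1}$$
For small $\varepsilon$, we prove the following.

* Some $\varepsilon$-stationary point dominates $x^0$, so one step is always possible (Theorem 3.1).
* In every sufficiently large dimension $m$, each randomized method with at most $e^{cm}$ evaluations needs $c\Lambda^{1/\theta}\varepsilon^{-\gamma}$ steps on some problem of the class (Theorem 4.1).
* A deterministic method with $(\Lambda/\varepsilon)^C$ evaluations needs at most $C\Lambda^{1/\theta}\varepsilon^{-\gamma}$ steps, in every dimension (Theorem 5.1).

The answer thus depends on the geometry of the norm. For Lipschitz $l$, the optimal order is $\Lambda/\varepsilon$ if no uniform convexity is assumed ($p=\infty$). For the Euclidean norm it is $\Lambda$, independently of the accuracy. For $p=\infty$ and $\theta\le1/2$, the method of [1], with domination checked in its line search, already has the optimal order.

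The lower bound rests on the difficulty of finding Brouwer fixed points, proved by Hirsch, Papadimitriou and Vavasis [10] and, for the Euclidean norm, by Rubinstein [11]. We construct cones for which every long descent step reveals an approximate fixed point. The upper bound borrows an updating rule from deterministic calibration and defensive forecasting [12, 13]. We apply it to equations that are monotone only on the level sets of a scalar function.

Section 2 fixes the setting. Section 3 treats the single step and steepest descent. Sections 4 and 5 prove the matching bounds, and Section 6 shows the roles of $K$-convexity and of the choice of relation.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed Euclidean balls, and $\Pi_S$ for the Euclidean projection onto a closed convex set $S$. The Jacobian of $F$ is $\nabla F$. Let $B_*$ be the unit ball of the norm $\|\cdot\|_*$ dual to $\|\cdot\|$, and let $W(y):=l(y)+B_*$. Then
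$$z\in K(y)\iff w^Tz\ge0\quad\text{for all } w\in W(y). \tag{2.1}$$

The steepest descent direction of [1] is
$$v(x):=\operatorname*{argmin}_v\Big\{l(F(x))^T\nabla F(x)v+\|\nabla F(x)v\|+\tfrac12|v|^2\Big\}.$$
By the minimax theorem, $-v(x)$ is the shortest vector in $\nabla F(x)^TW(F(x))$. Hence $v$ is continuous and, with $s(x):=|v(x)|$,
$$w^T\nabla F(x)v(x)\le -s(x)^2\quad\text{for all } w\in W(F(x)). \tag{2.2}$$

**Definition 2.1.** A point $x$ is **$\varepsilon$-stationary** if $s(x)\le\varepsilon$, and **stationary** if $s(x)=0$.

The condition $s(x)=0$ is the multiplier rule of [1, Proposition 2.2]. As in [1], $F$ is **$K$-convex** if
$$\lambda F(x')+(1-\lambda)F(x)-F(x_\lambda)\in K(F(x_\lambda)),\qquad x_\lambda:=\lambda x'+(1-\lambda)x,$$
for all $x,x'$ and $\lambda\in[0,1]$. We recall the gradient inequality; compare [8].

**Proposition 2.1.** *If $F$ is $K$-convex, then for all $x,x'$ and $w\in W(F(x))$,*
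$$w^T(F(x)-F(x'))\le w^T\nabla F(x)(x-x'). \tag{2.3}$$

*Proof.* Divide the defining inclusion by $\lambda$ and let $\lambda\downarrow0$. Since $l$ is continuous, $F(x')-F(x)-\nabla F(x)(x'-x)\in K(F(x))$. Now apply (2.1). □

**Definition 2.2.** Fix $p\in[2,\infty]$, $\theta\in(0,1]$ and $M\ge10$. For $\Lambda\ge1$, the class $\mathcal P(\Lambda)$ consists of the problems (VVOP) of all dimensions, with a starting point $x^0$, that satisfy the following.

* **(A1)** $|z|/M\le\|z\|\le M|z|$ for all $z$, and $|u-u'|\le2M(2-\|u+u'\|)^{1/p}$ whenever $\|u\|,\|u'\|\le1$.
* **(A2)** $\|l(y)\|_*>1$, $|l(y)|\le M$ and $|l(y)-l(y')|\le\Lambda|y-y'|^\theta$ for all $y,y'$.
* **(A3)** $F$ is $K$-convex, and $F$ and $\nabla F$ are $M$-Lipschitz for the Euclidean norms.
* **(A4)** There is $a\in\mathbb R^m$ with $a^Tz\ge|z|$ for all $z\in\bigcup_yK(y)$ and $a^T(F(x^0)-F(x))\le M$ for all $x$.

For $p=\infty$, the second part of (A1) reads $|u-u'|\le2M$ and follows from the first. Assumption (A4) quantifies the common cone hypothesis of [1] and boundedness from below. By (A1) and (A2), $B(0,1/M)\subseteq B_*\subseteq B(0,M)$ and $W(y)\subseteq B(0,2M)$.

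A **method** knows $x^0$, the norm and the parameters of the class. In one **evaluation**, it obtains $F(x)$ and $\nabla F(x)$ at a point $x$ of its choice, or $l(y)$ at a point $y$ of its choice. Its task is to output a descent sequence from $x^0$ to an $\varepsilon$-stationary point. The points at which it evaluates need not belong to this sequence.

Throughout, $0<\varepsilon\le1/2$ and $1/p+1/q=1$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p,\theta,M$.

## 3. ONE IMPLICIT STEP AND STEEPEST DESCENT

We first show that a single step suffices in principle, without any transitivity. The idea is that of the proximal point method: the direction is evaluated at the end of the step.

**Theorem 3.1.** *Let $F$ be $K$-convex and $D:=\{x:x\preceq x^0\}$. If $F(D)$ is bounded, as it is under (A4), then $D$ contains an $\varepsilon$-stationary point for every $\varepsilon>0$. If $D$ is bounded, it contains a stationary point.*

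*Proof.* For $\lambda>0$, Brouwer's theorem on $B(x^0,\lambda)$ gives a point $x$ with
$$x=x^0+\lambda\,\frac{v(x)}{\max\{1,s(x)\}}.$$
By (2.3) and (2.2), every $w\in W(F(x))$ satisfies
$$w^T(F(x^0)-F(x))\ge w^T\nabla F(x)(x^0-x)\ge\lambda\min\{s(x),s(x)^2\}.$$
Hence $x\in D$ by (2.1). For $w=l(F(x))$, the left side is bounded independently of $\lambda$. Thus $s(x)\to0$ as $\lambda\to\infty$. The last assertion follows because $D$ is closed and $s$ is continuous. □

Algorithm A of [1] replaces $x$ by $x+tv(x)$. Here $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that
$$F(x)+\sigma t\nabla F(x)v(x)-F(x+tv(x))\in K(F(x+tv(x))), \tag{3.1}$$
where $\sigma\in(0,1)$ is fixed. The descent property [1, (4.1)] is derived there from an inclusion that is established only for short steps. We therefore let the line search also check $x+tv(x)\preceq x$, which is (3.1) with $\sigma=0$.

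**Proposition 3.1.** *On $\mathcal P(\Lambda)$, this algorithm reaches an $\varepsilon$-stationary point within $C(\varepsilon^{-2}+(\Lambda/\varepsilon)^{1/\theta})$ steps. Each step uses at most $C\log(\Lambda/\varepsilon)$ evaluations. Here $C$ also depends on $\sigma$.*

*Proof.* Let $J=\nabla F(x)$, $v=v(x)$, $|v|>\varepsilon$ and $0<t\le1$. Write $F(x+tv)=F(x)+tJv+R_t$, where $|R_t|\le Mt^2|v|^2/2$. By (2.2), $|v|^2\le M|Jv|$, so $|F(x+tv)-F(x)|\le Ct|Jv|$.

Each $w\in W(F(x+tv))$ therefore lies within $C\Lambda(t|Jv|)^\theta$ of $W(F(x))$. Using (2.2) and $|Jv|\le M|v|$, we get
$$w^T\big(-(1-\sigma)tJv-R_t\big)\ge(1-\sigma)t|v|\big(|v|-C\Lambda(t|Jv|)^\theta\big)-M^2t^2|v|^2.$$
The same estimate holds with $\sigma=0$. Both tests thus succeed when $t\le c$ and $t|Jv|\le c(\varepsilon/\Lambda)^{1/\theta}$, which bounds the number of trials.

The accepted $t$ satisfies $t|Jv|\ge c\min\{\varepsilon^2,(\varepsilon/\Lambda)^{1/\theta}\}$. Since $-Jv\in K(F(x))$, (3.1) and (A4) show that $a^TF$ decreases by at least $\sigma t|Jv|$. Its total decrease is at most $M$. □

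## 4. A LOWER BOUND FOR ALL DESCENT METHODS

The following lemma is a convenient form of the known hardness of Brouwer's theorem [10, 11]. We include a proof for completeness. It uses a tube construction in the style of [10, 14] and the usual argument for a chain of hidden random vectors, as in [15].

**Lemma 4.1.** *There are absolute constants $c_0>0$, $C_0\ge2$ and $d_0$ with the following property. For $d\ge d_0$, there is a random $C_0$-Lipschitz map $\Phi:\mathbb R^d\to B(0,1)$ such that:*

(i) *$\Phi(z)=z/|z|$ whenever $|z|\ge1$;*

(ii) *every randomized procedure that evaluates $\Phi$ at most $e^{c_0d}$ times and then outputs a point $z$ achieves $|\Phi(z)|<1$ with probability at most $e^{-c_0d}$.*

*Proof.* **Step 1: the tube.** Put $h=1/25$. Call unit vectors $u_1,\dots,u_T$ *admissible* if $|u_i^Tu_j|\le h$ for $i\ne j$. Given such vectors, set $u_0=0$. Let $\pi$ be the piecewise linear path with $\pi(j)=u_j$, constant on $(-\infty,0]$ and on $[T,\infty)$. For $1\le j\le T$, define
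$$S_j=\pi([j-1,j]),\qquad d_j(z)=\operatorname{dist}(z,S_j),\qquad D(z)=\min_jd_j(z).$$
For $j\ge2$, every point of $S_j$ has inner product at least $1/2-h$ with $u_{j-1}$ or with $u_j$. Consequently,
$$\operatorname{dist}\big(S_j,\operatorname{conv}\{u_0,\dots,u_{j-2}\}\big)\ge\tfrac12-2h>10h, \tag{4.1}$$
where dist denotes the least distance between points of the two sets.

Let $\alpha_j=\max\{0,4h-d_j\}$. By (4.1), on any ball of radius $h$ at most two of these functions are not identically zero, and their indices are consecutive. On $\{D<4h\}$, put $t=\sum_jj\alpha_j/\sum_j\alpha_j$. With $\chi=\Pi_{[0,1]}$, define
$$f(z)=\chi\Big(3-\frac{D(z)}h\Big)\;\pi\Big(t(z)+4-8\chi\Big(\frac{D(z)}h-1\Big)\Big),$$
and set $f(z)=0$ when $D(z)\ge3h$. On $\{D<7h/2\}$, we have $\sum_j\alpha_j\ge h/2$, and locally $t=j+\alpha_{j+1}/(\alpha_j+\alpha_{j+1})$ for some $j$. Hence $f$ is Lipschitz with an absolute constant.

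We claim that
$$|z-f(z)|\ge h\quad\text{if } D(z)\ge3h,\text{ or if } D(z)=d_j(z)\text{ for some } j\le T-5. \tag{4.2}$$
This is clear when $D(z)\ge h$ and $f(z)$ lies on the path. Two cases remain, and in both $|t(z)-j|\le1$.

* If $D(z)<h$, then $f(z)=\pi(t(z)+4)$ lies in some $S_i$ with $i\ge j+3$.
* If $2h<D(z)<3h$ and $f(z)\ne0$, then $j\ge4$ and $f(z)\in\operatorname{conv}\{u_0,\dots,u_{j-3}\}$.

In either case, (4.1) gives $\operatorname{dist}(f(z),S_j)>10h$, which proves (4.2). For inadmissible vectors, we set $f\equiv0$. The map
$$\Phi(z)=\frac{2z-f(2z)}{\max\{h,\,|2z-f(2z)|\}}$$
is Lipschitz with an absolute constant and satisfies (i).

**Step 2: hiding the end of the tube.** Let $c_0=h^2/8$, $Q=\lfloor e^{c_0d}\rfloor+1$ and $T=5Q+1$. Draw $u_1,\dots,u_T$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. We fix the random choices of the procedure, give it access to $f$, and count its output as a last query. It then suffices to consider $Q$ adaptive queries $z_1,\dots,z_Q$ to $f$.

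Consider a simulated run in which the $k$th query is answered by the map $f_k$ built from $u_1,\dots,u_{5k}$ alone. In this run, $z_k$ is independent of $u_i$ for $i>5(k-1)$. By Hoeffding's inequality, outside an event of probability at most $2(T^2+QT)e^{-h^2d/2}$, the vectors are admissible and
$$|u_i^Tz_k|\le h|z_k|\qquad\text{for all } k\le Q,\ i>5(k-1). \tag{4.3}$$
The exceptional probability is at most $e^{-c_0d}$ for large $d$.

Outside this event, suppose that $d_j(z_k)<4h$ for some $j\ge5k-3$. Then $|z_k|\le2$, and $z_k$ has inner product at least $1/2-5h>2h$ with $u_{j-1}$ or $u_j$. This contradicts (4.3). So only segments with $j\le5k-4\le T-5$ are at distance less than $4h$ from $z_k$, and $f_k(z_k)=f(z_k)$. By induction, the simulated and the real run coincide. By (4.2), every query satisfies $|z_k-f(z_k)|\ge h$, which proves (ii). □

We now build $\Phi$ into the cones. The descent sequence is confined to a thin cylinder, along which it advances slowly unless it finds a point with $|\Phi|<1$.

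**Theorem 4.1.** *There are an absolute constant $\varepsilon_0>0$ and a constant $c=c(\theta)>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $\Lambda\ge1$ and $d\ge d_0$. There is a random problem in $\mathcal P(\Lambda)$, with $n=d+1$ and $m=d+2$, in which only $l$ is random. On this problem, every randomized method with at most $e^{c_0d}$ evaluations has probability at most $e^{-c_0d}$ of producing a descent sequence from $x^0$ to an $\varepsilon$-stationary point with at most $c\Lambda^{1/\theta}\varepsilon^{-\gamma}$ steps.*

*Proof.* **Step 1: the problem.** Write $x=(t,z)\in\mathbb R\times\mathbb R^d$ and $y=(t,z,\xi)$. Let $\|y\|$ be the $\ell_p$-norm of $(|t|,|z|,|\xi|)$. Put
$$Z=[0,1]\times B(0,1),\qquad H(x)=\sqrt{1+\operatorname{dist}(x,Z)^2}-1,$$
$$F(x)=(x,H(x)),\qquad x^0=(1,0).$$
Let $\delta=(3q\varepsilon)^{1/q}\le\sqrt{6\varepsilon}$ and $\rho=(2C_0\delta/\Lambda)^{1/\theta}$. We choose $\varepsilon_0$ so that $\delta\le1/40$ and $2C_0\delta\le1$, whence $\rho\le1$. Define
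$$b(z)=\delta\,\Phi(z/\rho),\qquad l(y)=\Big(1+2\varepsilon-\frac{|b(z)|^q}{q},\ b(z),\ 2\Big).$$

**Step 2: membership in $\mathcal P(\Lambda)$.** We have $|y|/\sqrt3\le\|y\|\le|y|$. For $p<\infty$, Clarkson's inequality in each Euclidean block gives $\|u+u'\|^p+\|u-u'\|^p\le2^p$ on the unit ball. Hence
$$\|u-u'\|\le2(p/2)^{1/p}(2-\|u+u'\|)^{1/p}\le3(2-\|u+u'\|)^{1/p},$$
and (A1) holds. Next, $\|l(y)\|_*\ge2$, $|l(y)-(1,0,2)|\le2\delta$, and
$$|l(y)-l(y')|\le2|b(z)-b(z')|\le2C_0\delta\min\{1,|z-z'|/\rho\}\le\Lambda|y-y'|^\theta.$$
This gives (A2).

The function $H$ is convex, and both $H$ and $\nabla H$ are $1$-Lipschitz. Since every cone contains $(0,0,1)$, (A3) follows. For (A4), take $a=(2,0,4)$. Each $u\in K(y)$ satisfies $a^Tu\ge2\|u\|-4\delta|u|\ge|u|$. Also $a^T(F(x^0)-F(x))=2(1-t-2H(x))\le4$, because $H(x)\ge\max\{0,-t-1\}$.

**Step 3: $Z$ contains no $\varepsilon$-stationary point.** On $Z$ we have $\nabla H=0$. So $s(x)$ is the Euclidean distance from $(l_1,b)$ to the unit ball of the norm $(|t|^q+|z|^q)^{1/q}$, where $l_1$ is the first component of $l(F(x))$. Bernoulli's inequality gives $l_1^q\ge1+2q\varepsilon-|b|^q$. Since $q\le2$,
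$$(l_1^q+|b|^q)^{1/q}\ge(1+2q\varepsilon)^{1/q}\ge\sqrt{1+4\varepsilon}>1+\sqrt2\,\varepsilon.$$
This norm is at most $\sqrt2$ times the Euclidean one. Therefore $s(x)>\varepsilon$.

**Step 4: steps are short.** Let $x=(t,z)\in Z$ with $|z|\le\rho$. Let $x'=(t',z')\preceq x$ with $|\Phi(z'/\rho)|=1$. We claim that
$$|z'|\le\rho\qquad\text{and}\qquad0\le t-t'\le\tau_0:=2\delta\rho/\varepsilon. \tag{4.4}$$
The first component of $l(F(x'))$ equals $1-\varepsilon$. Since $H(x)=0\le H(x')$, domination implies
$$\max\{|t-t'|,|z-z'|\}\le(1-\varepsilon)(t-t')+b(z')^T(z-z').$$
As $|b|\le1$, this forces $t\ge t'$, and then
$$0\le\varepsilon(t-t')\le b(z')^T(z-z').$$
If $|z'|>\rho$, then $b(z')=\delta z'/|z'|$ and the right side is negative, a contradiction. Thus $|z'|\le\rho$, and the right side is at most $2\delta\rho$. This proves (4.4).

**Step 5: reduction.** Suppose that a method outputs a descent sequence to an $\varepsilon$-stationary point with at most $1/\tau_0$ steps. If all steps satisfied (4.4), the sequence would stay in $Z$, contrary to Step 3. Consider the first step that violates (4.4). It starts at a point of $Z$ with $|z|\le\rho$. By Step 4, it ends at a point with $|\Phi(z'/\rho)|<1$.

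This step can be read off from the output, and each evaluation of $l$ costs one evaluation of $\Phi$. Lemma 4.1 therefore bounds the probability of success by $e^{-c_0d}$. Finally,
$$\frac1{\tau_0}=\frac{\varepsilon}{2\delta}\Big(\frac{\Lambda}{2C_0\delta}\Big)^{1/\theta}\ge c\,\Lambda^{1/\theta}\varepsilon^{1-(1+1/\theta)/q}=c\,\Lambda^{1/\theta}\varepsilon^{-\gamma}.\qquad\square$$

**Remark 4.1.** These problems satisfy all hypotheses of [1, Theorem 4.1]. The closed pointed cone $\{u:|u|\le a^Tu\}$ is a common Daniell cone. The normalized sets $W(y)$ are Lipschitz in $y$, because $l$ is Lipschitz and $\|l(y)\|_*\ge2$. We do not impose the additional hypothesis $T\neq\emptyset$ of [1, Theorem 4.2].

**Remark 4.2.** In these problems a minimizer of $a^TF$ is a nondominated solution, and it is known without evaluating $l$. Theorem 4.1 measures the cost of reaching a solution by descent. It does not restrict methods that give up descent.

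## 5. A METHOD WITH THE OPTIMAL NUMBER OF STEPS

The method computes an implicit step like that of Theorem 3.1, but limits its length in the image space to a radius $r$ of order $\Lambda^{-1/\theta}\varepsilon^\gamma$. The equation for this step will be monotone between points whose images are equally far from the current value. We begin with a procedure for equations of this kind.

### 5.1. An auxiliary procedure

The data are a Euclidean ball $B$ of radius $R$, a mesh $h=r/I$ with $I\in\mathbb N$, and positive numbers $\beta,\zeta,G$. Let $\varphi_i(\tau)=\max\{0,1-|\tau/h-i|\}$ for $0\le i\le I$, and let $\eta=\beta\zeta^2/(2G^2)$.

**Procedure P.**

*Initialization:* Place $z_0,\dots,z_I$ at the center of $B$.

*Round $k$:* Given the curve $X(\tau)=\sum_i\varphi_i(\tau)z_i$, receive a number $\tau_k\in[0,r]$ and a vector $g_k$. Put $x_k=X(\tau_k)$. If $|g_k|\le\zeta$, stop. Otherwise replace each $z_i$ by $\Pi_B(z_i-\eta\varphi_i(\tau_k)g_k)$.

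In the *pinned* version, $B$ is centered at $0$ and $z_I$ is kept at $0$. The update is of the type used in [12, 13]. The averaging identity in the next proof is familiar from Minty's work on monotone operators [16].

**Lemma 5.1.** *Suppose that $|g_k|\le G$ and $x_k-\beta g_k\in B$ in every round, and that*
$$(g_k-g_j)^T(x_k-x_j)\ge\beta\big(|g_k-g_j|^2-\zeta^2\big)\quad\text{whenever }|\tau_k-\tau_j|\le2h. \tag{5.1}$$
*In the pinned version, suppose also that $g_k^Tx_k\ge\beta\zeta^2/2$ whenever $\tau_k>r-h$. Then Procedure P makes at most $4(I+1)R^2G^2/(\beta\zeta^2)^2$ updates.*

*Proof.* Consider the first $T$ rounds, and assume that none of them stops. Put $\varphi_{ik}=\varphi_i(\tau_k)$ and $S_i=\sum_{k\le T}\varphi_{ik}$. If $S_i>0$, let
$$\bar z_i=S_i^{-1}\sum_k\varphi_{ik}(x_k-\beta g_k)\in B.$$
By (5.1),
$$\sum_k\varphi_{ik}g_k^T(x_k-\beta g_k-\bar z_i)=\frac1{2S_i}\sum_{k,j}\varphi_{ik}\varphi_{ij}(g_k-g_j)^T\big(x_k-x_j-\beta(g_k-g_j)\big)\ge-\frac{S_i\beta\zeta^2}2.$$
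Since $|g_k|>\zeta$, it follows that
$$\sum_k\varphi_{ik}g_k^T(x_k-\bar z_i)\ge S_i\beta\zeta^2/2. \tag{5.2}$$
If $S_i=0$, or if $i=I$ in the pinned version, take the center of $B$ for $\bar z_i$ instead. Then (5.2) still holds.

The quantity $\sum_i|z_i-\bar z_i|^2$ is initially at most $(I+1)R^2$. Since projections are nonexpansive, its change in round $k$ is at most
$$-2\eta\sum_i\varphi_{ik}g_k^T(z_i-\bar z_i)+\eta^2G^2=-2\eta\sum_i\varphi_{ik}g_k^T(x_k-\bar z_i)+\eta^2G^2.$$
Sum over $k$, and use (5.2) and $\sum_iS_i=T$. We obtain $0\le(I+1)R^2-T\eta\beta\zeta^2/2$, which is the assertion. □

### 5.2. The equation for one step

By translation, assume that the current iterate is $0$ and that $F(0)=0$. Assume also that $s(0)>\varepsilon$. Put
$$\kappa=\frac{\varepsilon}{32M^2},\qquad\delta=\frac{\kappa^{1/q}}{2M},\qquad r=c_1\frac\delta\kappa\Big(\frac\delta\Lambda\Big)^{1/\theta},$$
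$$R=\frac{48M^2}\varepsilon,\qquad\alpha=c_1\min\{r,(\varepsilon/\Lambda)^{1/\theta}\},\qquad\mathcal L=B\big(l(0),\tfrac1{4M}\big).$$
By (1.1), $r$ is a constant multiple of $\Lambda^{-1/\theta}\varepsilon^\gamma$, and $r\le c_1\Lambda^{-1/\theta}$. Moreover, $|s(x)-s(0)|\le2M^2|x|+M\Lambda(M|x|)^\theta$. We can therefore fix $c_1=c_1(\theta,M)$ so small that
$$2r\le1,\qquad(6c_1)^\theta\le\tfrac12,\qquad2M^2\alpha\le r,$$
$$l(y)\in\mathcal L\ \text{ if }\|y\|\le2r,\qquad s(x)>\varepsilon/2\ \text{ if }|x|\le\alpha. \tag{5.3}$$
Next, set
$$\zeta=r\Big/\Big\lceil\frac{R}{c_2\kappa\alpha r}\Big\rceil\le\frac{c_2\kappa\alpha r^2}{R}, \tag{5.4}$$
where $c_2>0$ is a sufficiently small constant. The constants $C$ in this subsection do not depend on $c_2$.

We smooth the norm by its Moreau envelope
$$E(y)=\max_{e\in B_*}\{e^Ty-\zeta|e|^2/2\}.$$
This function is convex and nonnegative, its gradient is $e(y)=\Pi_{B_*}(y/\zeta)$, and
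$$\|y\|-M^2\zeta\le E(y)\le e(y)^Ty\le\|y\|. \tag{5.5}$$

Let $E(y)\le r$ and $b\in\mathcal L$. The vector $b$ serves as a forecast of $l(y)$. By (5.5) and (5.3), $\|y\|\le2r$ and $\|b-l(y)\|_*\le1/2$. Define
$$t(y,b)=\max\{t\le2:\ b+te(y)\in W(y)\}\in[\tfrac12,2],$$
$$w(y,b)=b+t(y,b)e(y)\in W(y).$$

The number $t(y,b)$ is a $C$-Lipschitz function of the pair $(d,e)=(b-l(y),e(y))$. Indeed, suppose that $d+te\in B_*$, $\|d'\|_*\le1/2$ and $\|d-d'\|_*+2\|e-e'\|_*=\omega\le1/2$. Then $\|d'+te'\|_*\le1+\omega$, and convexity gives $d'+(1-2\omega)te'\in B_*$.

Below, $\Delta$ denotes the difference between an unprimed quantity and the corresponding primed one.

**Lemma 5.2.** *Let $E(y),E(y')\le r$ and $b,b'\in\mathcal L$. Put $w=w(y,b)$ and $w'=w(y',b')$. Then:*

(i) $\Delta w^T\Delta y\ge-|\Delta b||\Delta y|-4|\Delta E|$;

(ii) *for every $\lambda\ge1$,*
$$\Delta w^T\Delta y\ge(\lambda\delta-|\Delta b|)|\Delta y|-2\lambda^2\kappa r-C(|\Delta E|+\zeta);$$

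(iii) *if $|b-l(y)|\le\delta/2$, then $w^Ty\ge l(y)^Ty+(1-\kappa)\|y\|-C\zeta$.*

*Proof.* Write $t=t(y,b)$ and $e=e(y)$. Convexity of $E$ gives $te^T(y-y')\ge-2|\Delta E|$. Adding the symmetric inequality proves (i).

Let $u\in\mathbb R^m$ and $\varrho=\max\{\|y\|,\|u\|\}$. By (A1), Young's inequality and $q\le2$,
$$\lambda\delta|y-u|\le(\lambda^q\kappa\varrho)^{1/q}(2\varrho-\|y+u\|)^{1/p}\le\lambda^2\kappa\varrho+\big[2\varrho-e^T(y+u)\big].$$
The bracket is nonnegative and equals $e^T(y-u)+2(\varrho-e^Ty)$. Using (5.5) and $1/2\le t\le2$, we obtain
$$te^T(y-u)\ge\tfrac12\big(\lambda\delta|y-u|-\lambda^2\kappa\varrho\big)-C\big(\big|\|y\|-\|u\|\big|+\zeta\big). \tag{5.6}$$
Take $u=y'$, add the symmetric inequality, and use (5.5) and $\varrho\le2r$. This proves (ii).

For (iii), let $d=b-l(y)$. If $t=2$, then $(d+te)^Ty\ge\frac32\|y\|-C\zeta$, which suffices. Otherwise $\|d+te\|_*=1$, so there is $u$ with $(d+te)^Tu=\|u\|=\|y\|$. By (5.6) with $\lambda=1$ and $|d|\le\delta/2$,
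$$(d+te)^Ty-\|y\|=(d+te)^T(y-u)\ge-\tfrac12\kappa\|y\|-C\zeta.\qquad\square$$

Let $\rho(x)=E(F(x))$. This function is $M^2$-Lipschitz and vanishes at $0$. Let $\mu$ be the continuous function equal to $\varepsilon/4$ on $[0,r/2]$, equal to $6M^2$ on $[3r/4,r]$, and affine in between. For $x\in\mathcal X:=\{x\in B(0,R):\rho(x)\le r\}$ and $b\in\mathcal L$, define
$$g(x,b)=\nabla F(x)^Tw(F(x),b)+\mu(\rho(x))\psi(x),\qquad\psi(x)=\frac{x}{\sqrt{|x|^2+\alpha^2}}.$$
Then $|g|\le G:=8M^2$. Also $\psi(x)^Tx\ge|x|/2$ for $|x|\ge\alpha$, and $\psi$ is strongly monotone on $B(0,R)$ with modulus $\alpha^2/(2R)^3$.

Put $\sigma_0=\varepsilon\alpha^2/(32R^3)$, $y=F(x)$ and $y'=F(x')$. Applying (2.3) at both $x$ and $x'$ gives
$$\Delta g^T\Delta x\ge\Delta w^T\Delta y+\sigma_0|\Delta x|^2-C\frac Rr|\Delta\rho|. \tag{5.7}$$

Call $(x,b)\in\mathcal X\times\mathcal L$ a **root** if $|g(x,b)|\le\zeta$. The next lemma shows that a root with an accurate forecast is a good step. It also gives the estimate needed to make the forecast accurate.

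**Lemma 5.3.** (i) *Let $(x,b)$ be a root with $|b-l(F(x))|\le\delta/2$. Then $x\preceq0$, and either $\|F(x)\|\ge r/2$ or $s(x)\le\varepsilon$.*

(ii) *Let $(x,b)$ and $(x',b')$ be roots with $|\Delta\rho|\le2\zeta$. Then*
$$|l(F(x))-l(F(x'))|\le\max\{\delta/2,|\Delta b|\}.$$

*Proof.* (i) If $\rho(x)\ge r/2$, then $\|F(x)\|\ge r/2$ and $|x|\ge r/(2M^2)\ge\alpha$. Otherwise $s(x)\le\zeta+\varepsilon/4\le\varepsilon/2$, and $|x|\ge\alpha$ by (5.3).

In both cases, Lemma 5.2(iii) and (2.3) give
$$
\begin{aligned}
l(y)^Ty+\|y\|&\le w^T\nabla F(x)x+\kappa M^2|x|+C\zeta\\
&\le\Big(\zeta-\frac\varepsilon8+\frac\varepsilon{32}\Big)|x|+C\zeta\le-\frac{\varepsilon\alpha}{16}+C\zeta.
\end{aligned}
$$
The last expression is nonpositive by (5.4). Thus $-y\in K(y)$, that is, $x\preceq0$.

(ii) Let $\lambda=\max\{1,2|\Delta b|/\delta\}$. We have $\Delta g^T\Delta x\le4R\zeta$. Hence (5.7), Lemma 5.2(ii) and (5.4) yield
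$$\tfrac12\lambda\delta|\Delta y|\le2\lambda^2\kappa r+CR\zeta/r\le3\lambda^2\kappa r.$$
So $|\Delta y|\le6c_1\lambda(\delta/\Lambda)^{1/\theta}$. By (A2), $|l(y)-l(y')|\le(6c_1\lambda)^\theta\delta\le\lambda\delta/2$. □

### 5.3. The algorithm and its analysis

Call a positive number **moderate** if it and its reciprocal are at most $(\Lambda/\varepsilon)^C$. All numerical parameters of Section 5.2 are moderate.

**Lemma 5.4.** *Given a $(1/\zeta)$-Lipschitz curve $L:[0,r]\to\mathcal L$, a root of the form $(x,L(\rho(x)))$ can be found with at most $(\Lambda/\varepsilon)^C$ evaluations.*

*Proof.* Put $\hat g(x)=g(x,L(\rho(x)))$. The Lipschitz bounds for $L,e,t,\mu,\psi$, together with (A2) and (A3), give
$$|\Delta\hat g|\le C\big(|\Delta x|/\zeta+\Lambda|\Delta x|^\theta\big)\quad\text{on }\mathcal X.$$
So there is a moderate $\iota\le1$, independent of $L$, such that $|\Delta x|\le\iota$ implies $|\Delta\hat g|\le\zeta/2$. Let $\beta=\sigma_0\iota^2/(4G^2)$. Considering the cases $|\Delta x|\le\iota$ and $|\Delta x|>\iota$ separately, we get
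$$\sigma_0|\Delta x|^2\ge\beta\big(|\Delta\hat g|^2-\zeta^2/2\big). \tag{5.8}$$

Choose a moderate mesh $h\le c\beta\zeta^3$, with $r/h\in\mathbb N$ and $c$ small. Run the pinned Procedure P on $B(0,R)$ with the data $h,\beta,\zeta,G$, supplying its input as follows.

The function $\tau\mapsto\tau-\rho(X(\tau))$ is nonpositive at $0$. It is positive at $r$, since $X(r)=0$. Its Lipschitz constant is at most $1+2RM^2/h$. With $C\log(\Lambda/\varepsilon)$ evaluations, bisection therefore finds $\tau_k$ such that
$$0\le\tau_k-\rho(X(\tau_k))\le h.$$
Then $x_k=X(\tau_k)\in\mathcal X$, and we supply $g_k=\hat g(x_k)$. It remains to check the hypotheses of Lemma 5.1.

*Condition (5.1).* If $|\tau_k-\tau_j|\le2h$, then $|\Delta\rho|\le3h$ and $|\Delta b|\le3h/\zeta$. Also $|\Delta y|\le2M$. By (5.7) and Lemma 5.2(i),
$$\Delta\hat g^T\Delta x\ge\sigma_0|\Delta x|^2-Ch/\zeta\ge\sigma_0|\Delta x|^2-\beta\zeta^2/2.$$
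Together with (5.8), this gives (5.1).

*The condition $x_k-\beta g_k\in B(0,R)$.* This is clear if $|x_k|\le R/2$. Otherwise (2.3) gives
$$g_k^Tx_k\ge w^TF(x_k)+\varepsilon|x_k|/8\ge-2M^2+3M^2\ge1.$$
Since $\beta G^2\le1$, it follows that $|x_k-\beta g_k|\le|x_k|$.

*The pinned node.* If $\tau_k>r-h$, then $\rho(x_k)\ge3r/4$ and $|x_k|\ge\alpha$. Hence
$$g_k^Tx_k\ge(3M^2-2M^2)|x_k|\ge\rho(x_k)\ge\beta\zeta^2/2.$$

By Lemma 5.1, the procedure stops at a root within $(\Lambda/\varepsilon)^C$ rounds. □

**Algorithm B.**

*Initialization:* Start at $x^0$.

*Iterative step:* If the current iterate is $\varepsilon$-stationary, stop. Otherwise, translate as in Section 5.2. Run the unpinned Procedure P on $\mathcal L$ with mesh $\zeta$, and with $(\frac12,\frac\delta2,1)$ in place of $(\beta,\zeta,G)$. In round $k$:

1. Apply Lemma 5.4 to the current curve $L$. This gives a root $(\xi_k,b_k)$ with $b_k=L(\rho(\xi_k))$.
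2. Supply the number $\tau_k=\rho(\xi_k)$ and the vector $d_k=b_k-l(F(\xi_k))$.

When Procedure P stops, take the last $\xi_k$, translated back, as the next iterate.

**Theorem 5.1.** *For every problem in $\mathcal P(\Lambda)$, Algorithm B produces a descent sequence from $x^0$ to an $\varepsilon$-stationary point with at most $C\Lambda^{1/\theta}\varepsilon^{-\gamma}$ steps. It uses at most $(\Lambda/\varepsilon)^C$ evaluations. The constants do not depend on $n$ or $m$.*

*Proof.* The curve $L$ is $(1/\zeta)$-Lipschitz because $\mathcal L$ has diameter less than $1$, so Lemma 5.4 applies. We check the hypotheses of Lemma 5.1 for the outer procedure.

Write $l_k=l(F(\xi_k))\in\mathcal L$. Then $|d_k|\le1$ and $b_k-d_k/2=(b_k+l_k)/2\in\mathcal L$. If $|\tau_k-\tau_j|\le2\zeta$, Lemma 5.3(ii) gives
$$(d_k-d_j)^T(b_k-b_j)-\tfrac12|d_k-d_j|^2=\tfrac12\big(|b_k-b_j|^2-|l_k-l_j|^2\big)\ge-\tfrac12(\delta/2)^2.$$
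This is (5.1). Hence, within $(\Lambda/\varepsilon)^C$ rounds, we obtain a root with $|d_k|\le\delta/2$.

By Lemma 5.3(i), the new iterate dominates the current one. Unless it is $\varepsilon$-stationary, $F$ has moved by at least $r/(2M)$ in the Euclidean norm. By (A4), $a^TF$ has then decreased by at least that amount. There are thus at most $1+2M^2/r\le C\Lambda^{1/\theta}\varepsilon^{-\gamma}$ steps. The bound on the evaluations follows from Lemma 5.4. □

**Corollary 5.1.** *Fix a sufficiently large $A$, and let $\varepsilon\le\varepsilon_0$. Consider methods that use at most $(\Lambda/\varepsilon)^A$ evaluations. The least number of steps that such a method can guarantee on $\mathcal P(\Lambda)$ with probability at least $1/2$ is of order $\Lambda^{1/\theta}\varepsilon^{-\gamma}$. For $p=\infty$ and $\theta\le1/2$, the algorithm of Proposition 3.1 attains this order.*

*Proof.* Combine Theorem 5.1 with Theorem 4.1, taking $d$ to be a sufficiently large multiple of $A\log(\Lambda/\varepsilon)$. For $p=\infty$ and $\theta\le1/2$, we have $\gamma=1/\theta\ge2$, so the bound of Proposition 3.1 has the same order. □

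**Remark 5.1.** If the line search (3.1) uses the cone $K(F(x))$ at the old point, the term containing $\Lambda$ disappears from the proof of Proposition 3.1. Then $C\varepsilon^{-2}$ steps suffice for every $\theta$. So when $\gamma>2$, every descent method with polynomially many evaluations needs more steps, in the worst case, than plain steepest descent needs for the nondomination-like relation of [1]. For the Euclidean norm, this happens when $\theta<1/5$.

## 6. ILLUSTRATIVE EXAMPLES

For $p=2$ and $\theta=\Lambda=1$, Theorem 5.1 gives a bounded number of steps. The following examples show that this fails, even with unlimited computation, if the cone is taken at the old point or if $K$-convexity is dropped.

In both examples, $\varepsilon$ is small, the norm is Euclidean, $x^0=1$, and
$$F(t)=(t,f(t)),\qquad l(y)=\frac{(1-k(y_1),\,1+k(y_1))}{\sqrt{1+k(y_1)^2}}.$$
Thus $K(y)$ is the sector spanned by $(1,k)$ and $(-k,1)$, with $k=k(y_1)$, and its elements satisfy $z_2\ge kz_1$. We take $f(0)=0$ and $f'(t)=\max\{t,-1\}$ for $t\le0$. For both choices below, (A1), (A2) and (A4) hold with $a=(3,3)$, as do the Lipschitz bounds in (A3).

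In both examples, $k=f'-4\varepsilon$ on $[1/2,1]$. There $F'(t)$ lies in $K(F(t))$ and makes an angle $\phi\in[3\varepsilon,4\varepsilon]$ with its edge. Hence
$$s(t)=|F'(t)|(\cos\phi+\sin\phi-1)>\varepsilon\qquad\text{for }t\in[1/2,1].$$

**Example 6.1.** Let $f'(t)=\min\{t,1\}/2$ for $t\ge0$, and let $k=\max\{0,f'-4\varepsilon\}$. Then $f$ is convex and every cone contains $(0,1)$, so the problem belongs to $\mathcal P(1)$.

A nondomination-like step from $t\in[1/2,1]$ to $t'$ requires $F(t)-F(t')\in K(F(t))$. It therefore requires
$$\int_{t'}^t\big(f'(u)-k(t)\big)\,du\ge0.$$
This excludes $t'>t$. For $u\le t$, the integrand is at most $4\varepsilon-\min\{t-u,1\}/2$, so $t-t'\le16\varepsilon$. At least $1/(32\varepsilon)$ such steps are needed, whereas Algorithm B takes a bounded number of descent steps.

**Example 6.2.** Let $f'(t)=-\min\{t,1\}/2$ for $t\ge0$, and let $k(t)=f'(t_+)-4\varepsilon$, where $t_+=\max\{t,0\}$. A descent step from $t\in[1/2,1]$ to $t'$ requires
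$$\int_{t'}^t\big(f'(u)-k(t')\big)\,du\ge0.$$
Again $t'>t$ is impossible. For $u\in[t',t]$, the integrand is at most $4\varepsilon-\min\{|u-t'_+|,1\}/2$, so $t-t'\le32\varepsilon$. Every descent sequence to an $\varepsilon$-stationary point thus has at least $1/(64\varepsilon)$ steps. So $K$-convexity cannot be removed from Theorem 3.1 or Theorem 5.1.

## 7. CONCLUSIONS

For the smooth $K$-convex problems of Definition 2.2, an approximately stationary point is always one descent step away. Methods with polynomially many evaluations need, in the worst case, a number of steps of exact order $\Lambda^{1/\theta}\varepsilon^{-\gamma}$. This limits all Newton-like, proximal and inexact variants that preserve domination between consecutive iterates and keep within such a budget.

The lower bound requires the dimension to grow logarithmically with the evaluation budget. Algorithm B serves to show that the bound is sharp, and we have not tried to lower the degree of its polynomial cost. The least such degree, and the trade-off between steps and evaluations in a fixed dimension, remain to be determined.
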